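# A Geometric-Mean Law for Time-Division Cooperation in Wireless Powered Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how much energy an access point (AP) must radiate to serve many wireless powered edge computing devices. The devices transmit one at a time over Gaussian channels but may otherwise relay in any way. They form $K$ groups of at most $N$ identical members, relaying takes at most $r$ rounds, and the tasks are asymptotically large. We first prove a fractional cut-set bound that holds for arbitrary codes, overhearing and feedback. For a sufficiently long offloading period, we then determine the minimum energy to within a factor $13K^4\min\{r,1+\log_2N\}$, whatever the channel gains. The answer is built from geometric means of link gains along walks through the groups. Finally, we consider equally large near and far groups with equal loads, whose round-trip gains differ by a factor $\gamma$ and whose near devices hear as well as the AP does. With enough devices and time, the doubly near-far energy penalty is $\gamma^{1/(r+1)}$ up to absolute constants. Thus order $\log\gamma$ rounds are necessary and sufficient to make it bounded.**

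***Index Terms*—Mobile edge computing, wireless power transfer, user cooperation, doubly near-far effect, cut-set bound.**

## I. INTRODUCTION

In a wireless powered mobile edge computing (MEC) system, an access point (AP) charges a set of devices and then collects the tasks that they offload. A distant device suffers the path loss twice, once when harvesting and once when transmitting. User cooperation is the usual remedy for this doubly near-far effect [1]–[3]. It is therefore natural to ask how much of the effect can be removed by the best possible cooperation among many devices.

### A. Prior Works

Hu, Wong and Yang [1] studied the minimization of the AP's energy for two devices, with the nearer one decoding and forwarding the data of the farther one. For larger systems they suggested pairing the devices. Related resource allocation problems were treated in [4], [5]. These works optimize the parameters of a fixed protocol, so they do not limit what other protocols can achieve.

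Limits for all protocols require information theory. With one relay, the minimum energy per bit is known to within a constant factor [6]. For general networks, the cut-set bound is achievable up to an additive gap that grows with the number of nodes, or a factor that grows with the maximum degree [7]. Size-independent factors are known for symmetric two-hop networks whose relays combine coherently over the air [8], [9], and for multicasting in dense networks [10]. Converses stronger than the cut-set bound have been obtained for one relay [11]–[13] and for two relays that do not hear each other [14], [15]. These results do not determine the order of the minimum energy when many time-division relays overhear one another.

The work closest to our converse is that of Liu and Özgür [12], who applied the reverse hypercontractivity method of [16] to a single relay. Our basic step is a version of theirs. We also use an auxiliary receiver [17] and the product structure of communication protocols, which is familiar from distributed estimation [18]. Our schemes build on multistage amplify-and-forward [19] and on chaotic analog codes [21]. For one round, the order of the achievable energy also follows from distributed compression [20].

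### B. Our Contributions

We keep the harvest-then-offload, time-division structure of [1], but allow any number of devices and any code. All results concern asymptotically large tasks.

- We prove a *fractional cut-set bound* for every Gaussian time-division network, including networks with cycles, relay memory and feedback. Each node is given a level in $[0,1]$ in place of a side of a cut (Theorem 1).
- For $K$ groups of at most $N$ identical devices and $r$ relaying rounds, we determine the offloading efficiency of each group up to a factor $12K^3\min\{r,1+\log_2N\}$, given enough time. We also bound the time that a given efficiency requires (Theorem 2).
- For a sufficiently long offloading period, we obtain the minimum AP energy in closed form up to a factor $13K^4\min\{r,1+\log_2N\}$ (Theorem 3). For fixed $K$ and $r$, this factor is bounded independently of the number of devices and of all gains.
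- For two equal groups with equal loads and round-trip gain ratio $\gamma$, where the near devices hear as well as the AP, we show that the near-far penalty is of order $\gamma^{1/(r+1)}$ given enough devices and time. The constants do not depend on $r$ (Theorem 4). In this system, pairwise relaying has penalty at least $\gamma$, while the cut-set bound gives only a constant.

Section II describes the model and Section III states the results. Section IV gives numerical values, Section V discusses extensions, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

Consider a single-antenna AP and $K$ groups of single-antenna devices. Group $v$ has $n_v$ members, and $N=\max_v n_v$. The AP is treated as group $0$, with $n_0=1$. It first radiates energy $E$, of which group $v$ harvests $\eta_vE$ in equal shares, where $\eta_v>0$. Information is measured in nats.

### A. Computation Task Model

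Group $v$ holds $I_v$ nats of input data, divided equally among its members. Local computing costs energy $C_v>0$ per nat, and the limited processor speed forces the group to offload at least $M_v$ nats. The offloaded amount $L_v$ thus satisfies $M_v\le L_v\le I_v$. The offloaded data are independent uniform messages that the AP must recover. As in [1], devices spend energy only on transmission and local computing.

### B. User Cooperation Model for Computation Offloading

The offloading period has $T$ slots, each being one complex channel use. Slot $\tau$ is assigned in advance to one device $i(\tau)$, and every node $j$ receives

$$Y_{j\tau}=\sqrt{h_{i(\tau)j}}\,X_\tau+Z_{j\tau},\tag{1}$$

where the $Z_{j\tau}$ are independent $\mathcal{CN}(0,1)$ variables. Channel phases are known to the receivers and have been removed. We allow $j=i(\tau)$, since a device can synthesize that observation by itself.

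The gain from a member of group $u$ to a member of group $v$ is $h_{uv}\ge0$, with $h_{u0}>0$. The corresponding *round-trip gain* is

$$\beta_{uv}=\eta_uh_{uv}.\tag{2}$$

The slots are divided into consecutive rounds $\mathcal T_0,\dots,\mathcal T_r$, with $r\ge1$. An input $X_\tau$ in round $k$ may be any function of the device's own data, shared randomness, the device's observations in earlier rounds, and the AP's observations in all earlier slots. The last item is ideal feedback, which our converses allow and our schemes do not use. The protocol of [1] has $r=1$. We write $r=\infty$ when the number of rounds is unrestricted.

### C. Problem Formulation

Each device must pay for its expected transmit energy and its local computing out of its harvest. We call $E$ *feasible* if this can be done with vanishing error probability as $E$, $T$ and all task sizes are multiplied by a common factor tending to infinity. The problem is to find

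$$\text{(P1):}\qquad E^\star(r)=\inf\{E: E\text{ is feasible with }r\text{ relaying rounds}\}.\tag{3}$$

## III. THE GEOMETRIC-MEAN LAW FOR COOPERATIVE MEC

### A. A Fractional Cut-Set Bound

Let $\varphi$ denote the standard complex Gaussian density, or its law, in any dimension. We need the following form of Borell's reverse hypercontractive inequality.

**Lemma 1:** Let $F:\mathbb C^d\to(0,1]$ be measurable, $0<a<1$, and $\rho\in[0,\sqrt a]^d$. Let $Z',G\sim\varphi$ be independent. For every law $\nu$ with $D(\nu\|\varphi)<\infty$,

$$\mathbb E_{Z'}\ln\mathbb E_GF\big(\rho Z'+\sqrt{1-\rho^2}\,G\big)\ge\int\ln F\,d\nu-\frac{D(\nu\|\varphi)}{1-a},\tag{4}$$

where the vector operations are coordinatewise.

*Proof:* See Appendix A.

In this subsection the gains $h_{ij}$ are arbitrary, and no grouping is needed. Give each node $j$ *levels* $0\le a_{j,0}\le\dots\le a_{j,r+1}\le1$, with all levels of the AP equal to zero. Define

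$$\Gamma_{i,k}=\sum_{j:\,a_{j,k+1}=0}h_{ij}+\max_{j:\,0<a_{j,k+1}<1}\frac{h_{ij}}{a_{j,k+1}},\tag{5}$$

where an empty maximum is zero.

**Theorem 1 (Fractional Cut-Set Bound):** Let $W$ be a message initially held only by devices with $a_{i,0}=1$. Let $\omega$, independent of $W$, consist of the shared randomness and all other data. Let $Y_0$ denote the AP's observations, and let $P_\tau=\mathbb E|X_\tau|^2<\infty$. Then every protocol satisfies

$$I(W;Y_0\mid\omega)\le\sum_{k=0}^r\sum_{\tau\in\mathcal T_k}a_{i(\tau),k}\ln\big(1+\Gamma_{i(\tau),k}P_\tau\big).\tag{6}$$

*Proof:* See Appendix B.

**Remark 1 (Relation to the Cut-Set Bound):** Constant levels in $\{0,1\}$ give the usual cut-set bound, in which the gains to all listeners across the cut are added. Listeners with fractional levels enter (5) through a maximum, however many they are. In exchange, a fraction of their own transmissions is counted in (6).

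### B. The Offloading Efficiency of a Group

Fix an integer $1\le w\le N$ and put $m_v=\min\{n_v,w\}$. The parameter $w$ limits how many members of a group relay the same symbol in one round. A *walk* from group $s$ is a sequence $v_0=s,v_1,\dots,v_\ell=0$ whose intermediate terms lie in $\{1,\dots,K\}$. Repetitions are allowed, including consecutive ones. Define

$$\Lambda_s(r,w)=\sup_{\substack{\text{walks from }s\\ \ell\le r+1}}\ \min_{0\le p<q\le\ell}\Big(m_{v_q}\prod_{k=p}^{q-1}\beta_{v_kv_{k+1}}\Big)^{1/(q-p)},\tag{7}$$

and write $\Lambda_s(r)=\Lambda_s(r,N)$.

This quantity can be tested by a recursion. Given $\lambda>0$, set $b_{s,0}=1$ and $b_{v,0}=0$ for $v\ne s$. For $0\le v\le K$, let

$$z_{v,k}=\min\Big\{1,\max_{1\le u\le K}\frac{b_{u,k}\beta_{uv}}{\lambda}\Big\},\qquad b_{v,k+1}=\begin{cases}\max\{b_{v,k},z_{v,k}\},&z_{v,k}\ge1/m_v,\\ b_{v,k},&\text{otherwise.}\end{cases}\tag{8}$$

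**Lemma 2:** For finite $r$, the following statements are equivalent.

1. $\Lambda_s(r,w)\ge\lambda$.
2. Some walk from $s$ with $\ell\le r+1$ has labels $c_0,\dots,c_\ell$ such that
$$c_0=1,\qquad 1/m_{v_k}\le c_k\le1,\qquad c_{k+1}\le c_k\beta_{v_kv_{k+1}}/\lambda.\tag{9}$$
3. $b_{0,r+1}=1$.

*Proof:* See Appendix C.

**Theorem 2 (Geometric-Mean Law):** Let $1\le r\le\infty$, $\mu=\min\{r,1+\log_2w\}$ and $\bar\beta=\sum_u\max_v\beta_{uv}$.

1. Whenever group $s$ reliably offloads $L_s$ nats with AP energy $E$ in $T$ slots,
$$L_s\le K^2\Lambda_s(r,w)E+\frac Tw\ln\Big(1+\frac{Kw\bar\beta E}{T}\Big).\tag{10}$$
For $w=N$ the last term can be omitted.
2. Group $s$ can offload $L_s$ nats, without feedback, using
$$E=\frac{12K\mu L_s}{\Lambda_s(r,w)},\qquad T=1.5K\mu wL_s.\tag{11}$$

*Proof:* See Appendix D.

**Remark 2 (Interpretation):** For $w=1$, the minimum in (7) is the weakest link of the walk, as in ordinary routing. With large groups, a weak link can be compensated by strong links later in the walk. A signal far below the noise at each device is recovered by the group collectively and amplified on the next hop. The factor $m_{v_q}$ limits how far below the noise the signal may fall.

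**Remark 3 (The Effect of the Deadline):** Suppose that $L_s\ge2K^2\Lambda_s(r,w)E$. Then the last term of (10) is at least $L_s/2$. Using $\ln(1+x)\le\sqrt x$ gives $T/w\ge L_s^2/(4K\bar\beta E)$. Substituting this inside the logarithm yields

$$T\ge\frac{wL_s}{2\ln\big(1+(2K\bar\beta E/L_s)^2\big)}.\tag{12}$$

Hence any protocol that exceeds the efficiency $\Lambda_s(r,w)$ by a factor $2K^2$ needs about $w$ slots per nat, up to a logarithmic factor.

### C. The Minimum Transmit Energy of the AP

Define

$$\Phi(r)=\max_{1\le s\le K}\max\Big\{\frac{M_s}{\Lambda_s(r)},\ \frac{I_s}{\Lambda_s(r)+\eta_s/C_s}\Big\}.\tag{13}$$

**Theorem 3 (Approximate Solution of Problem (P1)):** Let $1\le r\le\infty$ and $\mu=\min\{r,1+\log_2N\}$. Then

$$\Phi(r)/K^2\le E^\star(r)\le13K^2\mu\,\Phi(r).\tag{14}$$

The lower bound holds for every $T$. The upper bound holds if $T\ge1.5K\mu N\sum_sI_s$.

*Proof:* If $E$ is feasible, Theorem 2 gives $M_s\le L_s\le K^2\Lambda_s(r)E$. Local computing requires $I_s-L_s\le\eta_sE/C_s$. Together these prove the lower bound.

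For the upper bound, choose $L_s=\min\{I_s,\Lambda_s(r)\Phi(r)\}$. By (13), $L_s\ge M_s$ and $C_s(I_s-L_s)\le\eta_s\Phi(r)$, so AP energy $\Phi(r)$ pays for all local computing. Run the $K$ schemes of Theorem 2 in disjoint slots, merging their rounds of equal index. Each needs additional AP energy at most $12K\mu\Phi(r)$. ∎

**Remark 4 (Computation):** For finite $r$, Lemma 2 allows $\Lambda_s(r)$ to be found by bisection on $\lambda$. Each test takes $O(K^2r)$ operations, regardless of the number of devices.

### D. Overcoming the Doubly Near-Far Effect

Consider a many-device counterpart of the system in [1]. A far group $1$ and a near group $2$ have $n$ devices each, and $M_v=I_v=L$ for both. Assume that

$$h_{12}=h_{10},\qquad h_{22}=h_{20},\qquad\gamma=\beta_{20}/\beta_{10}\ge1.\tag{15}$$

Thus a near device hears as well as the AP does. The gains $h_{11}$ and $h_{21}$ are arbitrary, and $T$ is unlimited. On its direct link the near group needs AP energy $L/\beta_{20}$, so we define the *near-far penalty* as $\Psi(r)=\beta_{20}E^\star(r)/L$.

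**Theorem 4 (Tradeoff Between Energy and Rounds):** In this system, let $r$ be finite and $A=\gamma^{1/(r+1)}$.

1. For every $n$,
$$\Psi(r)\ge\max\Big\{\frac{A^2}{2(A+1)},\frac{\gamma}{n+1}\Big\}\ge\frac14\max\Big\{A,\frac\gamma n\Big\}.\tag{16}$$
2. For every $n$, $\Psi(r)\le25\min\{r,1+\log_2n\}\max\{A,\gamma/n\}$.
3. If $n\ge40\cdot632^r\gamma$, then $A/4\le\Psi(r)\le3600A$.

*Proof:* See Appendix E.

**Remark 5 (Can the Effect Be Removed?):** A penalty of at most $c$, where $c\ge1$, requires $r+1\ge\ln\gamma/\ln(4c)$, regardless of the number of devices, the bandwidth and the feedback. Conversely, for $\gamma\ge2$, taking $r=\lceil\log_2\gamma\rceil$ and $n$ polynomial in $\gamma$ gives $\Psi(r)\le7200$. The constants have not been optimized.

**Remark 6 (Comparison With Earlier Bounds):** In the pairwise protocol of [1], the relay must decode. This forces $L\le\beta_{12}E$, so the penalty is at least $\gamma$.

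The cut-set bound, in contrast, cannot give more than $\Psi\ge2$ when $n\ge\gamma$. Indeed, a cut with $f$ far and $g$ near devices on the source side must carry $(f+g)L/n$ nats. Its wideband capacity is at least

$$\frac{\beta_{20}E}{n}\Big(\frac{f(n-g)}{n}+g\Big)\ge\frac{\beta_{20}E}{n}\max\{f,g\}.$$

## IV. NUMERICAL RESULTS

For a small number of rounds, the bounds are much closer than the constants in Theorem 4 suggest. Let the near group amplify and forward as in Appendix D, with total received energy $\kappa$ per symbol in each of $r$ rounds. Let the far device use received energy $\sigma_0=r\kappa/\gamma$, which consumes the same AP energy.

As $n\to\infty$ the forwarded noise averages out, and the signal-to-noise ratio after round $k$ is $\sigma_k=\kappa\sigma_{k-1}/(1+\sigma_{k-1})$. Including the near group's own load, the limiting penalty is at most $1+r\kappa/\ln(1+\sigma_r)$. Table I evaluates this expression and (16).

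**TABLE I. Near-far penalty for $\gamma=10^4$ and $n\to\infty$**

| Rounds $r$ | Lower bound (16) | Achievable | $\kappa$ |
|---|---|---|---|
| 1 | 49 | 127 | 200 |
| 2 | 10 | 36 | 34 |
| 3 | 4.5 | 23 | 15 |

Pairwise relaying has penalty at least $10^4$ here. The table also shows that two rounds of linear relaying outperform every one-round protocol, including nonlinear protocols with ideal feedback.

## V. EXTENSIONS

- **Unequal Devices**—Raising a gain or a harvest cannot hurt, because a receiver can rescale its observation and add noise. If all gains and harvests lie between their nominal values and $\delta$ times those values, (14) therefore holds with the lower bound divided by $\delta^2$.
- **Path Loss**—Suppose that gains decay as $(1+\text{distance})^{-\alpha}$. Place the near devices within unit distance of the AP and the far devices at distances between $d$ and $2d$, with $d\ge2$. By the same monotonicity, Theorem 4 gives a penalty of order $d^{2\alpha/(r+1)}$ for large $n$, with constants depending only on $\alpha$. One relaying round thus removes exactly one of the two path-loss factors.
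- **Questions Left Open**—The factor in (14) grows with $K$, so Theorem 3 is informative when there are few groups. We do not know whether $\mu$ can be removed in general. Simultaneous transmissions, receiver circuit energy and the sharing of computation between devices are outside the model.

## VI. CONCLUSION

We bounded the minimum AP energy of a grouped wireless powered MEC system over all time-division relaying protocols. For fixed numbers of groups and rounds and a long offloading period, a fractional cut-set bound and a linear scheme agree up to a constant factor. In the large near-far system, $r$ rounds reduce the penalty to the order of its $(r+1)$-th root, and no protocol in the model achieves a smaller order.

## APPENDIX A
## PROOF OF LEMMA 1

Write $\mathsf T_\rho F(z)=\mathbb E_GF(\rho z+\sqrt{1-\rho^2}\,G)$, so that $\mathsf T_\rho=\mathsf T_{\rho/\sqrt a}\mathsf T_{\sqrt a}$. These operators preserve $\varphi$. Jensen's inequality therefore gives $\mathbb E_\varphi\ln\mathsf T_\rho F\ge\mathbb E_\varphi\ln\mathsf T_{\sqrt a}F$.

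Borell's inequality [22] (see also [12, Lemma 2]), with exponents $0$ and $1-a$, states that

$$\mathbb E_\varphi\ln\mathsf T_{\sqrt a}F\ge\frac1{1-a}\ln\mathbb E_\varphi F^{1-a}.$$

Finally, the Gibbs variational inequality gives $\ln\mathbb E_\varphi F^{1-a}\ge(1-a)\int\ln F\,d\nu-D(\nu\|\varphi)$. ∎

## APPENDIX B
## PROOF OF THEOREM 1

The right side of (6) is concave in the $P_\tau$. It is therefore enough to fix $\omega$ and treat a deterministic protocol.

*1) An auxiliary observer.* For $\tau\in\mathcal T_k$, let $t_\tau$ be the maximum appearing in $\Gamma_{i(\tau),k}$. Define

$$B_\tau=(Y_{j\tau}:a_{j,k+1}=0),\qquad V_\tau=\sqrt{t_\tau}X_\tau+Z'_\tau,\qquad O_\tau=(B_\tau,V_\tau),$$

where the $Z'_\tau$ are new independent $\mathcal{CN}(0,1)$ variables. No node uses $V$. The vector $O_\tau$ equals $u_\tau X_\tau$ plus standard Gaussian noise, where $u_\tau$ is fixed and $\|u_\tau\|^2=\Gamma_{i(\tau),k}$. Let $\mathsf H$ denote differential entropy, and let $\mathsf H_\tau$ be the entropy of this noise. A superscript $k$ restricts a sequence to round $k$.

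Call a pair $(j,k)$ *private* if $a_{j,k+1}>0$. Let $U_k$ consist of $W$ and the noises $Z_j^{k'}$ of all private pairs with $k'<k$. By induction on the slots, $U_k$ and the values of $B$ before a slot $\tau\in\mathcal T_k$ determine $X_\tau$ and all channel outputs of earlier rounds.

For a private pair, put $\Delta_{j,k}=I(Z_j^k;O\mid U_k)$. The private noises of round $k$ are independent of each other and of $U_k$. Hence $\sum_j\Delta_{j,k}\le I(U_{k+1};O\mid U_k)$, and the chain rule gives

$$I(W;O)+\sum_{\text{private}}\Delta_{j,k}\le I(U_{r+1};O)=\mathsf H(O)-\sum_\tau\mathsf H_\tau.\tag{17}$$

All these quantities are finite because the $P_\tau$ are finite.

*2) A reference density for $O$.* Fix a threshold $x\in(0,1)$. Call $\tau\in\mathcal T_k$ *muted* if $a_{i(\tau),k}>x$. Call $(j,k)$ *active* if $0<a_{j,k+1}\le x$. Let $y_j^{<k}$ denote the observations of $j$ in its active rounds before $k$.

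Consider an unmuted slot of device $j$ in round $k$. Levels are nondecreasing, so $j$ holds no part of $W$, and each of its earlier rounds is either active or recorded in $B$. The AP's observations are also in $B$. Its input is therefore a function $\chi_\tau(y_j^{<k},b)$ that uses only the past of $b$.

Now run the following artificial experiment in time order. In a muted slot, draw $O_\tau$ independently from the density $\psi_\tau$ of $\mathcal{CN}(0,\mathbf I+P_\tau u_\tau u_\tau^*)$. In an unmuted slot, add fresh noise to $u_\tau\chi_\tau$. After round $k$, give each active pair $(j,k)$ the observation

$$\rho_j^kV^k+\sqrt{1-(\rho_j^k)^2}\,G_j^k,\qquad\rho_{j\tau}=\sqrt{h_{i(\tau)j}/t_\tau},$$

with independent $G_j^k\sim\varphi$. If $t_\tau=0$, then $h_{i(\tau)j}=0$ and we take $\rho_{j\tau}=0$. By (5), $\rho_{j\tau}^2\le a_{j,k+1}$.

For $o=(b,v)$, define

$$p_{j,k}(y_j^{<k};o)=\prod_{\substack{\tau\in\mathcal T_k\text{ unmuted}\\ i(\tau)=j}}\varphi\big(o_\tau-u_\tau\chi_\tau(y_j^{<k},b)\big).$$

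Set $f_{j,r+1}=1$. If $(j,k)$ is not active, set $f_{j,k}=p_{j,k}f_{j,k+1}$. If it is active, set

$$f_{j,k}(y_j^{<k};o)=p_{j,k}(y_j^{<k};o)\,\mathbb E_Gf_{j,k+1}\Big(y_j^{<k},\ \rho_j^kv^k+\sqrt{1-(\rho_j^k)^2}\,G;\ o\Big).\tag{18}$$

In the joint density of the artificial experiment, the variables $G_j^k$ of different devices occur in different factors. Integrating them out shows that the marginal density of $O$ in that experiment is

$$Q(o)=\prod_{\text{muted }\tau}\psi_\tau(o_\tau)\prod_jf_{j,0}(o).\tag{19}$$

Each $f_{j,k}$ takes values in $(0,1]$, and depends on $o$ only through $b$ and $v^k,\dots,v^r$.

*3) Evaluating $Q$ under the true protocol.* From now on, all functions are evaluated at the true observations, and expectations refer to the true protocol.

Fix an active pair $(j,k)$ and condition on $S=(U_k,B,V^{k+1},\dots,V^r)$. This determines $Y_j^{<k}$ and the noiseless received vector $\bar y=(\sqrt{h_{i(\tau)j}}X_\tau)_{\tau\in\mathcal T_k}$. It therefore determines the function

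$$F(z)=f_{j,k+1}(Y_j^{<k},\bar y+z;O).$$

Let $Z'$ be the auxiliary noise of round $k$. It is independent of $S$, and $\rho_j^kV^k=\bar y+\rho_j^kZ'$. The expectation in (18) thus equals $\mathsf T_{\rho_j^k}F(Z')$.

Apply Lemma 1 with $a=a_{j,k+1}$ and with $\nu$ equal to the conditional law of $Z_j^k$ given $S$. Since $Y_j^k=\bar y+Z_j^k$, averaging over $S$ gives

$$\mathbb E\int\ln F\,d\nu=\mathbb E\ln f_{j,k+1},\qquad\mathbb ED(\nu\|\varphi)=I(Z_j^k;S)\le I(Z_j^k;U_k,O)=\Delta_{j,k}.$$

Consequently,

$$\mathbb E\ln f_{j,k}\ge\mathbb E\ln p_{j,k}+\mathbb E\ln f_{j,k+1}-\frac{\Delta_{j,k}}{1-a_{j,k+1}}.\tag{20}$$

For a pair that is not active, (20) holds without the last term. Moreover, $-\mathbb E\ln p_{j,k}$ is the sum of $\mathsf H_\tau$ over the slots in its product. Backward induction shows that all expectations in (20) are finite.

In a muted slot, $X_\tau$ is independent of the current noise, so $\mathbb E[O_\tau O_\tau^*]=\mathbf I+P_\tau u_\tau u_\tau^*$. It follows that $-\mathbb E\ln\psi_\tau(O_\tau)=\mathsf H_\tau+\ln(1+\|u_\tau\|^2P_\tau)$. Summing (20) and using $\mathsf H(O)\le-\mathbb E\ln Q(O)$, we obtain

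$$\mathsf H(O)-\sum_\tau\mathsf H_\tau\le\sum_{\text{muted}}\ln(1+\|u_\tau\|^2P_\tau)+\sum_{\text{active}}\frac{\Delta_{j,k}}{1-a_{j,k+1}}.\tag{21}$$

*4) Averaging the threshold.* Only the two index sets in (21) depend on $x$. Let $x$ be uniform on $(0,1)$, as in the usual rounding of a fractional cut. A slot of round $k$ is muted with probability $a_{i(\tau),k}$. A private pair is active with probability $1-a_{j,k+1}$. Hence

$$\mathsf H(O)-\sum_\tau\mathsf H_\tau\le\sum_k\sum_{\tau\in\mathcal T_k}a_{i(\tau),k}\ln(1+\Gamma_{i(\tau),k}P_\tau)+\sum_{\text{private}}\Delta_{j,k}.$$

When this is combined with (17), the terms $\Delta_{j,k}$ cancel. Since $Y_0$ is part of $O$, (6) follows. ∎

## APPENDIX C
## PROOF OF LEMMA 2

On a given walk, the largest labels that satisfy $c_0=1$ and the upper bounds in (9) are

$$c_q=\min\Big\{1,\ \min_{p<q}\prod_{k=p}^{q-1}\frac{\beta_{v_kv_{k+1}}}{\lambda}\Big\}.$$

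They satisfy $c_q\ge1/m_{v_q}$ for all $q$ exactly when the minimum in (7) is at least $\lambda$. Thus 1) and 2) are equivalent.

If 2) holds, induction gives $b_{v_k,k}\ge c_k$. Since $c_\ell=1$, this implies 3). Conversely, induction on (8) shows that every positive $b_{v,k}$ is the last label of a sequence from $s$ to $v$ that has at most $k$ hops and satisfies (9). Hence 3) implies 2). ∎

## APPENDIX D
## PROOF OF THEOREM 2

*1) Converse.* Each individual protocol has finitely many rounds, and $\Lambda_s(r,w)$ is nondecreasing in $r$. It is therefore enough to bound (6) for finite $r$.

Take $\lambda>\Lambda_s(r,w)$. Since $b_{0,k}\in\{0,1\}$, Lemma 2 gives $b_{0,k}=0$ for all $k\le r+1$. Give every member of group $v$ the levels

$$a_{v,k}=\begin{cases}1/w,&b_{v,k}=0\text{ and }n_v>w,\\ b_{v,k},&\text{otherwise.}\end{cases}$$

These levels are nondecreasing, and every positive level is at least $1/m_v$. A group of level zero has $m_v=n_v\le w$. Group $s$ always has level one, so at most $K$ groups, including the AP, contribute to (5).

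Consider first a slot of group $u$ in round $k$ with $b_{u,k}>0$.

- If $a_{v,k+1}=0$, then $z_{v,k}<1/n_v$. Hence $n_vh_{uv}\le\lambda/(\eta_ub_{u,k})$.
- If $0<a_{v,k+1}<1$, then either $z_{v,k}\le b_{v,k+1}$ or $z_{v,k}<1/m_v$. In both cases $z_{v,k}\le a_{v,k+1}<1$. Hence $h_{uv}/a_{v,k+1}\le\lambda/(\eta_ub_{u,k})$.

By $\ln(1+y)\le y$, this slot contributes at most $K\lambda P_\tau/\eta_u$ to (6). Group $u$ has total energy at most $\eta_uE$, so all such slots together contribute at most $K^2\lambda E$.

Consider next a slot with $b_{u,k}=0$. Here $a_{u,k}\le1/w$ and $\Gamma_{i(\tau),k}\le Kw\max_vh_{uv}$. By concavity, these slots together contribute at most $(T/w)\ln(1+Kw\bar\beta E/T)$. If $w=N$, their levels are zero and they contribute nothing.

The resulting bound is homogeneous of degree one in $(E,T)$. Applying Fano's inequality and then letting $\lambda\downarrow\Lambda_s(r,w)$ proves (10).

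*2) Achievability.* Put $\lambda=0.99\Lambda_s(r,w)$ and take a labeled walk from Lemma 2. Round each label up to a power of two. The labels remain in $[1/m_{v_k},1]$ and satisfy

$$c_{k+1}\le2c_k\beta_{v_kv_{k+1}}/\lambda.\tag{22}$$

Whenever $v_p=v_q$ and $c_q\le c_p$ for some $p<q$, delete positions $p+1,\dots,q$. This preserves (22). When no deletion remains, the label at least doubles between successive visits to a group. Thus $s$ is visited once, every other group is visited at most $\mu$ times, and

$$\sum_{k=1}^{\ell}\frac1{m_{v_k}c_k}\le2(K-1)+1.\tag{23}$$

To convey a code symbol $\xi_0$, select $m_{v_k}$ members of group $v_k$ for each position $k\ge1$. The selection is rotated from symbol to symbol, so that the members share the energy cost equally. In round $0$, the source device sends $\sqrt{c_1/h_{sv_1}}\,\xi_0$.

Suppose inductively that each node $j$ at position $k$ holds

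$$\hat\xi_j=\xi_{k-1}+Z_j/\sqrt{c_k},$$

where the $Z_j$ are standard Gaussian and independent of each other and of the earlier variables. Let $\xi_k$ be the average of these values. If $k<\ell$, each of these devices sends

$$\sqrt{\frac{c_{k+1}}{m_{v_k}h_{v_kv_{k+1}}}}\ \hat\xi_j$$

in its own slot of round $k$. Each node at position $k+1$ adds its $m_{v_k}$ observations and divides by $\sqrt{m_{v_k}c_{k+1}}$. It obtains $\xi_k$ plus fresh noise of variance $1/c_{k+1}$, which continues the induction.

The AP finally holds $\xi_\ell$. By (23), this is $\xi_0$ plus independent Gaussian noise of variance at most $2K-1$. A code of power $2K$ therefore carries $\ln2$ nats per symbol reliably. Each source device uses its own code.

Since $\mathbb E|\xi_{k-1}|^2\le4K-1$, the expected energy of hop $k\ge1$ is at most

$$\frac{c_{k+1}}{h_{v_kv_{k+1}}}\Big(4K-1+\frac1{c_k}\Big)\le\frac{4Kc_{k+1}}{c_kh_{v_kv_{k+1}}}\le\frac{8K\eta_{v_k}}{\lambda}.$$

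The final bound also holds for hop $0$. One symbol thus needs AP energy at most $8K\mu/\lambda$ and at most $K\mu w$ slots. Dividing by $\ln2$ gives (11). ∎

## APPENDIX E
## PROOF OF THEOREM 4

*1)* Apply Theorem 1 to the far group's data, with $a_{1,k}=1$ and $a_{2,k}=A^{k-r-1}$. A far slot has $\Gamma\le h_{10}(1+A^r)$. The far slots therefore contribute at most

$$\beta_{10}E(1+A^r)\le\beta_{20}E(A^{-2}+A^{-1}).$$

A near slot in round $k<r$ has

$$a_{2,k}\Gamma\le h_{20}\Big(a_{2,k}+\frac{a_{2,k}}{a_{2,k+1}}\Big)\le h_{20}(A^{-2}+A^{-1}).$$

In round $r$ it has $a_{2,r}\Gamma=h_{20}/A$. Hence $L\le2(A^{-2}+A^{-1})\beta_{20}E$. Choosing $a_{2,k}=0$ instead gives $L\le(n+1)\beta_{10}E$. These two inequalities prove (16).

*2)* Use the walk $1,2,\dots,2,0$, with $r$ visits to the near group. In (7), every term with $p\ge1$ is at least $\beta_{20}$. The terms with $p=0$ equal $\beta_{20}(n/\gamma)^{1/q}$ for $q\le r$, and $\beta_{20}/A$ for $q=r+1$. Thus

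$$\Lambda_1(r)\ge\beta_{20}/\max\{A,\gamma/n\}.$$

Apply (11) with $K=2$ and $w=n$. The near group sends its own data directly, using additional AP energy arbitrarily close to $L/\beta_{20}$. This proves the claim.

*3)* The lower bound is contained in (16). For the upper bound, we make each symbol carry order $r$ nats, which pays for the $r$ rounds.

*Encoding.* Let $q$ be the power of two with $2\sqrt A\le q<4\sqrt A$. Put $\theta=2\pi q$, so that $\theta^2\le632A$. Take $J$ uniform on $\{0,\dots,2^r-1\}$ and write $J=\sum_{k=1}^rd_kq^{r-k}$ in base $q$. Set $d_0=0$ and $x_{r+1}=0$, and define

$$x_k=2\pi d_k+\arcsin(x_{k+1}/\theta),\qquad k=r,\dots,0.\tag{24}$$

By induction, $0\le x_k\le2\pi(q-1)+\pi/2<\theta$. So (24) is well defined, and

$$x_{k+1}=\theta\sin x_k,\qquad0\le x_k-2\pi d_k\le\pi/2.\tag{25}$$

Since $\arcsin y\le\pi y/2$ on $[0,1]$, we have $x_k\le2\pi d_k+x_{k+1}/q$. Therefore

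$$x_0\le2\pi Jq^{-r}\le2\pi A^{-r/2}.$$

A far device sends $x_0/\sqrt{h_{12}}$ in round $0$.

*Relaying.* Put $\xi_0=x_0$. Before round $k\ge1$, near device $j$ holds $\xi_{k-1}+G_j$, where the $G_j$ are fresh independent real $\mathcal N(0,1/2)$ variables. It sends

$$\theta e^{1/4}\sin(\xi_{k-1}+G_j)\big/\sqrt{nh_{20}}$$

in its own slot. Each near device, and the AP, adds the real parts of its $n$ observations and divides by $\sqrt n$. The result is

$$\xi_k=\frac{\theta e^{1/4}}{n}\sum_j\sin(\xi_{k-1}+G_j)$$

plus fresh $\mathcal N(0,1/2)$ noise.

Given $J$ and $\xi_{k-1}$, the variable $\xi_k$ has mean $\theta\sin\xi_{k-1}$ and variance at most $\theta^2\sqrt e/n$. By (25), the errors $\varepsilon_k=\mathbb E(\xi_k-x_k)^2$ satisfy

$$\varepsilon_k\le\theta^2\varepsilon_{k-1}+\theta^2\sqrt e/n,\qquad\varepsilon_0=0.$$

Since $\theta\ge4\pi$ and $n\ge40\cdot632^r\gamma$, it follows that $\varepsilon_k\le2\theta^{2r}/n\le1/20$ for all $k\le r$.

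*Decoding.* From its value $y$ in round $k$, the AP estimates $d_k$ by the integer nearest to $(y-\pi/4)/(2\pi)$. By (25), an error requires $|y-x_k|\ge3\pi/4$. By Chebyshev's inequality, this has probability at most $0.55/(3\pi/4)^2<0.1$.

Digit $d_k$ is uniform on $2^{p_k}$ values, where the integers $p_k$ sum to $r$. If $p_k\ge1$, Fano's inequality bounds its entropy given the estimate by $0.47+0.1p_k\le0.57p_k$ bits. The mutual information between $J$ and the estimates is thus at least $0.43r$ bits, which exceeds $0.29r$ nats. Parallel repetitions use the same rounds and form a discrete memoryless channel. An outer code therefore delivers $0.29r$ nats per symbol reliably.

*Energy.* Per symbol, the near group spends at most $r\theta^2\sqrt e/h_{20}\le1042rA/h_{20}$. The far device spends at most $4\pi^2A^{-r}/h_{12}$. AP energy $1042rA/\beta_{20}$ per symbol covers both, with the far devices taking turns. Adding the near group's own load gives

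$$\Psi(r)\le1+\frac{1042A}{0.29}\le3600A.\qquad∎$$
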